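# Budgeted Sparsest Cut with Arbitrary Demands: A Sublogarithmic Bicriteria Approximation

Claude

*Autonomous unpublished manuscript*

## Abstract

In the budgeted sparsest cut problem we are given an undirected graph on $n$ vertices with non-negative edge costs, non-negative demands between pairs of vertices, and a budget $B$. Among the cuts of cost at most $B$, we seek one that minimizes the ratio of cost to separated demand. Segev and Segev [ESA '06] asked whether the algorithms for sparsest cut with non-uniform demands can be adapted to this setting. The known approach goes through cut trees, and loses a factor of $O(\log n)$ in both sparsity and cost.

We show that semidefinite rounding can be made to work under a budget, with both losses sublogarithmic. For arbitrary demands, our randomized polynomial-time algorithm finds a cut whose sparsity is within a factor of $O(\log^{3/4} n\log\log n)$ of optimal, and whose cost exceeds $B$ by at most the same factor. If the cost may be as large as $O(n^{\varepsilon})B$ for a fixed $\varepsilon>0$, the sparsity guarantee improves to $O(\sqrt{\log n}\,\log\log n)$. Sublogarithmic bicriteria approximations for budgeted multicut and $k$-multicut follow.

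## 1 Introduction

The input to the *budgeted sparsest cut* problem is a set $V$ of $n$ vertices, a cost $c_e\ge0$ and a demand $w_e\ge 0$ for every unordered pair $e$ of vertices, and a budget $B$. For $S\subseteq V$, let $\partial S$ be the set of pairs with exactly one endpoint in $S$. The *cost* of $S$ is $c(\partial S)$, and its *sparsity* is $c(\partial S)/w(\partial S)$. We wish to minimize sparsity over the cuts of cost at most $B$, at least one of which is assumed to separate positive demand. An *$(\alpha,\beta)$-approximation* is a cut whose sparsity is at most $\alpha$ times this minimum and whose cost is at most $\beta B$.

The problem was introduced by Engelberg, Könemann, Leonardi and Naor [13], who obtained $\alpha,\beta=O(\log^2n\log\log n)$. In their paper on $k$-Steiner forest, Segev and Segev [20] observed that it plays the same role for $k$-multicut as budgeted dense trees do for $k$-Steiner forest. They closed by asking whether the embedding-based algorithms for non-uniform sparsest cut can be modified to respect a budget.

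Without a budget, those algorithms now achieve a factor of $O(\sqrt{\log n})$ [9]. With a budget, the best published tool we know of is Räcke's distribution over cut trees [19]. One of its trees overestimates the optimal cut by a factor of only $O(\log n)$, and a single edge of that tree gives an $(O(\log n),O(\log n))$-approximation.

### 1.1 Results and techniques

Our main result improves both logarithmic factors at once. All results hold for arbitrary non-negative costs and demands, and all algorithms succeed with high probability.

**Theorem 1.** *Budgeted sparsest cut has a randomized polynomial-time $(\alpha,\beta)$-approximation with $\alpha,\beta=O(\log^{3/4}n\log\log n)$.*

With more slack in the budget, we match the guarantee of Arora, Lee and Naor [3], the strongest of the algorithms named in the question.

**Theorem 2.** *For every fixed $\varepsilon\in(0,1)$, budgeted sparsest cut has a randomized polynomial-time $(\alpha,\beta)$-approximation with $\alpha=O(\sqrt{\log n/\varepsilon}\,\log\log n)$ and $\beta=O(n^\varepsilon)$.*

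Because $\beta$ is also sublogarithmic in Theorem 1, the improvement carries over to the multicut problems that motivated the question. The proof is in Appendix A.

**Theorem 3.** *Let $\varepsilon\in(0,1/2]$, and suppose that deleting some edge set of cost at most $B$ disconnects demands of total weight $k$. Given $B$ or $k$, one can find in randomized polynomial time an edge set of cost $O(\log^{3/4}n\log\log n\cdot\log(1/\varepsilon))\cdot B$ that disconnects demands of total weight at least $(1-\varepsilon)k$.*

**Why a budget is an obstacle.** A semidefinite solution may be an average of very many cheap cuts. The usual rounding merges them into one cut, which is sparse but far too expensive. We therefore have to break the rounded cut into small pieces, and pay for the new boundaries. With arbitrary demands, the solution involves $\Theta(\log n)$ distance scales, and the right size of a piece varies from place to place. Paying for every edge at every scale would already lose a logarithmic factor.

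**Contracting dense regions.** Call a ball dense if the volume of the solution inside it is large compared to its radius. When handling a given scale, we contract the dense balls of much smaller radius. A covering argument shows that distances survive near all vertices, except those close to a small net. Each edge can then be charged essentially once, at the first radius at which its surroundings are dense.

**Two kinds of demands.** A demand is *deep* if the balls around one of its endpoints stay sparse up to a radius much larger than its length. We embed all deep demands simultaneously, and cut the resulting level sets into pieces with balanced separators, which are cheap in sparse regions. This loses only $O(\sqrt{\log n})$ in sparsity.

The other demands are *shallow*. Only $O(\log\log n)$ of their scales are charged to any one radius, so we may concentrate on a single scale. At that scale, either a cheap sparse cut can be read directly from the solution, or the demand vectors are far from every low-dimensional subspace. In the second case we approximate the vectors by a Lipschitz map, and use a heat kernel to turn high dimension into small pieces.

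### 1.2 Related work

For sparsest cut with arbitrary demands, the logarithmic guarantee of [5, 17] was improved to $O(\log^{3/4}n)$ by Chawla, Gupta and Räcke [11], building on Arora, Rao and Vazirani [4]. It was then improved to $O(\sqrt{\log n}\log\log n)$ in [3], and to $O(\sqrt{\log n})$ by Chang, Naor and Ren [9]. The last bound is tight for the standard semidefinite relaxation [18]. For $k$-multicut, the constant-factor algorithms on trees [14, 16] combine with [19] to give a factor of $O(\log n)$.

Small-set expansion reduces to budgeted sparsest cut with a single source, by joining a new vertex to all others with equal costs and equal demands. For sets of size $n/k$, Bansal et al. [6] gave a bicriteria $O(\sqrt{\log n\log k})$-approximation for that problem. Anand, Lee, Li and Saranurak [1] obtained a bicriteria factor that is logarithmic in the number of edges cut by the optimum. These results concern a bound on the size of one side, and do not cover arbitrary demand pairs.

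Several of our ingredients adapt earlier ideas.

- The spreading constraints in our relaxation are an edge version of those in [6].
- Lemma 4 is a pointwise form of the structure theorem of [4], with a dependence on local growth as in [9, 15]. Its proof uses a softened Steiner point. Gaussian maxima over growing balls also drive the exposition of [4] by Barak and Steurer [7].
- Lemma 5 is a weighted form of the trace argument of Arora, Barak and Steurer [2].
- The second partition in Theorem 6 plays the role of the orthogonal separators used in [6].
- Projection onto the difference of two solution vectors, as in Lemma 8, was used by Deshpande and Venkat [12].

### 1.3 Notation

Every pair of vertices is called an edge, and a pair with $w_e>0$ is also called a demand. Distinct points of a metric may be at distance zero, and balls are closed. For a partition $\mathcal P$, the part containing $u$ is $\mathcal P(u)$. We assume that $n$ exceeds a suitable constant and, as is customary, ignore numerical precision when solving convex programs.

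We use three known results. In each case the stated object can be produced in randomized polynomial time.

**Fact A** [8]. For a metric $d$ on $n$ points and $D>0$, there is a random partition into parts of diameter at most $D$ that separates each pair $u,v$ with probability $O(\log n)\,d(u,v)/D$.

**Fact B** [10]. For a finite subset of the Euclidean space $\mathbb R^k$, the same holds with $O(\sqrt k)$ in place of $O(\log n)$.

**Fact C** [9]. Suppose that $d(u,v)=\|x_u-x_v\|^2$ is a metric on at most $n$ points. For any costs $c$ and demands $w'$ with $\sum_e w'_ed_e>0$, there is a cut of sparsity at most $O(\sqrt{\log n})\sum_ec_ed_e/\sum_ew'_ed_e$.

## 2 Two Geometric Tools

The results of this section do not involve demands or budgets. The first replaces a roughly continuous map by a Lipschitz one. The second partitions a graph that has been mapped into Euclidean space.

### 2.1 Constructing a Lipschitz approximation

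Let $\delta$ be a metric on $V$, let $g:V\to\mathbb R^m$, and fix $\eta>0$ and $J\ge1$. A vertex $u$ is *$J$-tame* if

$$\|g_v-g_u\|\le\eta\ \text{ for all }v\in \mathrm{Ball}_\delta(u,4),\qquad\text{and}\qquad|\mathrm{Ball}_\delta(u,4)|\le e^J|\mathrm{Ball}_\delta(u,2)|.$$

**Lemma 4.** *One can compute in polynomial time a vector $h_u$ for every $J$-tame vertex $u$, such that $\|h_u-g_u\|\le\eta$, and such that $\|h_u-h_v\|\le4\eta\sqrt J\,\delta(u,v)$ whenever $u,v$ are $J$-tame and $\delta(u,v)\le1$.*

*Proof.* The requirements form a convex program, so it suffices to prove existence. Let $\gamma$ be a standard Gaussian vector in $\mathbb R^m$, put $b=\sqrt J/\eta$, and define

$$M(u,x)=\frac1b\ln\sum_{v\in \mathrm{Ball}_\delta(u,x)}e^{b\langle\gamma,g_v\rangle},\qquad Z(u)=\int_2^3M(u,x)\,dx,\qquad h_u=\mathbb E[\gamma Z(u)].$$

Gaussian integration by parts gives $h_u=\mathbb E[\nabla_\gamma Z(u)]$. This is a convex combination of the vectors $g_v$ with $\delta(u,v)\le3$, so $\|h_u-g_u\|\le\eta$.

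Let $Y_u=M(u,4)-M(u,2)\ge0$. Subtracting $\langle\gamma,g_u\rangle$ and applying Jensen's inequality, we get

$$\mathbb E M(u,4)\le b^{-1}\ln|\mathrm{Ball}_\delta(u,4)|+b\eta^2/2.$$

The arithmetic-geometric mean inequality gives $\mathbb EM(u,2)\ge b^{-1}\ln|\mathrm{Ball}_\delta(u,2)|$. Hence $\mathbb EY_u\le\frac32\eta\sqrt J$. Since $\|\nabla_\gamma Y_u\|\le2\eta$, the Gaussian Poincaré inequality bounds the variance of $Y_u$ by $4\eta^2$. Thus $\mathbb EY_u^2\le 7\eta^2J$.

Now let $a=\delta(u,v)\le1$. The function $M(u,\cdot)$ is non-decreasing, and $M(v,x)\le M(u,x+a)$. Therefore

$$Z(v)-Z(u)\le\int_3^{3+a}M(u,x)\,dx-\int_2^{2+a}M(u,x)\,dx\le aY_u.$$

By symmetry, $|Z(u)-Z(v)|\le a\max\{Y_u,Y_v\}$. For every unit vector $z$, the Cauchy–Schwarz inequality now gives

$$\langle z,h_u-h_v\rangle=\mathbb E\big[\langle z,\gamma\rangle(Z(u)-Z(v))\big]\le a\sqrt{\mathbb EY_u^2+\mathbb EY_v^2}\le4\eta\sqrt J\,a.\qquad∎$$

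### 2.2 Small pieces and a low-dimensional remainder

Throughout this subsection we are given:

- a graph with costs $c$ on a set $A$ of at most $n$ vertices, and a non-zero measure $\pi$ on $A$;
- vectors $h_u$ for $u\in A$, and a number $H>0$ with $\sum_{e=uv}c_e\|h_u-h_v\|\le H$;
- parameters $R>0$ and $1\le\tau_2\le\tau_1\le\ln n$.

**Lemma 5.** *For every $\zeta>0$, one can compute in polynomial time a partition $A=S_1\cup\dots\cup S_p\cup U$ and a linear subspace $L$ of dimension at most $R$ such that:*

1. *$\pi(S_i)\le24e^{\tau_1}\pi(A)/R$ for every $i$.*
2. *$\sum_{u\in U}\pi_u\operatorname{dist}(h_u,L)^2\le\zeta^2\pi(A)$.*
3. *The edges between different parts cost at most $24(H/\zeta)\sqrt{\ln n/\tau_1}$ in total.*

*Proof.* Normalize $\pi(A)=1$. Choose positive lengths $\ell_{uv}\ge\|h_u-h_v\|$ with $\sum_ec_e\ell_e\le2H$, and set

$$a_u=\pi_u+\frac1{|A|}+\frac1{4H}\sum_{e\ni u}c_e\ell_e.$$

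Then $a(A)\le3$. We start with $U=A$ and remove the sets $S_i$ one at a time.

Norms of functions on $U$ are taken with respect to the measure $a$. Let $\mathcal L$ be the self-adjoint operator with quadratic form

$$\mathcal E(f)=\sum_{uv\subseteq U}\frac{c_{uv}}{\ell_{uv}}(f_u-f_v)^2,$$

and put $\lambda=2H/\zeta^2$.

**Case 1: fewer than $R$ eigenvalues of $\mathcal L$ are at most $\lambda$.** Project every coordinate of $h$ onto the corresponding eigenfunctions. The resulting vectors $h'_u$ span a subspace $L$ of dimension less than $R$. The coordinates of $h$ have total energy at most $\sum_ec_e\ell_e\le 2H$, so

$$\sum_{u\in U}a_u\|h_u-h'_u\|^2\le2H/\lambda=\zeta^2.$$

Property 2 holds, and we stop. This case includes $U=\emptyset$.

**Case 2: at least $R$ eigenvalues are at most $\lambda$.** Let $t=\tau_1/\lambda$ and $Z=\operatorname{tr}e^{-t\mathcal L}$. Then $Z\ge Re^{-\tau_1}$, and also $Z\ge1$ because zero is an eigenvalue. The function $x\mapsto\ln\operatorname{tr}e^{-x\mathcal L}$ is convex and is at most $\ln n$ at zero. Its derivative at $t$ is therefore at least $-\xi$, where $\xi=\ln n/t$. In other words, $\operatorname{tr}(\mathcal Le^{-t\mathcal L})\le\xi Z$.

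For $v\in U$, let $f^v=e^{-t\mathcal L/2}(\mathbf 1_v/\sqrt{a_v})$. The heat operator preserves non-negativity and total mass, so $f^v\ge0$ and

$$\sum_v\|f^v\|_2^2=Z,\qquad\sum_v\mathcal E(f^v)\le\xi Z,\qquad\sum_v\|f^v\|_1^2=a(U)\le3.$$

Consequently, some $f=f^v$ satisfies $\mathcal E(f)/\xi+Z\|f\|_1^2/3\le2\|f\|_2^2$.

Put $b=\|f\|_2^2/(4\|f\|_1)$ and $\bar f=\max\{f-b,0\}$. Then

$$\|\bar f\|_2^2\ge\|f\|_2^2-2b\|f\|_1=\tfrac12\|f\|_2^2,\qquad\mathcal E(\bar f)\le\mathcal E(f)\le4\xi\|\bar f\|_2^2.$$

Moreover, the support of $\bar f$ has $a$-measure at most $\|f\|_1/b\le24/Z\le24e^{\tau_1}/R$. By Cauchy–Schwarz and the definition of $a$,

$$\sum_{uv\subseteq U}c_{uv}|\bar f_u^2-\bar f_v^2|\le\sqrt{\mathcal E(\bar f)}\cdot\sqrt{8H}\,\|\bar f\|_2\le\sqrt{32\xi H}\,\|\bar f\|_2^2.$$

Hence some non-empty set $S=\{u:\bar f_u^2>x\}$, with $x\ge0$, is joined to $U\setminus S$ by edges of cost at most

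$$\sqrt{32\xi H}\,a(S)=8(H/\zeta)\sqrt{\ln n/\tau_1}\;a(S).$$

We remove $S$ from $U$ and repeat. Property 1 holds by the bound on the support, and property 3 follows from $a(A)\le3$. ∎

Refining this partition at random reduces the factor $e^{\tau_1}$.

**Theorem 6.** *Fix a constant $\eta>0$. One can compute in polynomial time a set $U\subseteq A$ and a subspace $L$ of dimension at most $2R$, and sample a partition $\mathcal P$ of $A$, such that:*

1. *$\mathbb E\sum_{P\in\mathcal P}c(\partial P)=O(\sqrt{\ln n/\tau_1}+\sqrt{\tau_2})\cdot H$.*
2. *The vertices $u\in U$ with $\operatorname{dist}(h_u,L)>2\eta$ have total measure at most $\pi(A)/20$.*
3. *If $u\notin U$, then $\mathbb E\,\pi(\mathcal P(u))\le2e^{\tau_1-\tau_2}\pi(A)/R$.*
4. *If $\|h_u-h_v\|\ge\eta$, then $\Pr[\mathcal P(u)=\mathcal P(v)]\le1/4$.*

*Proof.* Apply Lemma 5 with $\zeta^2=\eta^2/20$. Call $u$ *popular* if the vertices $v$ with $\|h_u-h_v\|<\eta$ have measure greater than $\pi(A)/R$. A maximal set of popular vertices whose vectors are pairwise at least $2\eta$ apart has at most $R$ members. Enlarge $L$ by their vectors, and add all popular vertices to $U$. Property 2 follows from Markov's inequality.

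Let $\Gamma$ be a matrix of independent standard Gaussians with $k=\lceil4(\tau_2+\ln24)\rceil$ rows. For every $z\neq0$ we have $\mathbb E\|\Gamma z\|\le\sqrt k\|z\|$, and the standard chi-square tail bound gives

$$\Pr\big[\|\Gamma z\|\le\tfrac12\sqrt k\|z\|\big]\le e^{-k/4}\le e^{-\tau_2}/24.$$

Partition the points $\Gamma h_u$ by Fact B, with $D=\eta\sqrt k/2$. Any pair $u,v$ is separated with probability $O(\sqrt k)\|h_u-h_v\|$. A pair with $\|h_u-h_v\|\ge\eta$ stays together with probability at most $e^{-\tau_2}/24$.

Let $\mathcal P$ be the common refinement of this partition and the one from Lemma 5. Properties 1 and 4 are immediate. If $u\notin U$, then $u$ is not popular and lies in some $S_i$. The vertices $v$ with $\|h_u-h_v\|<\eta$ contribute at most $\pi(A)/R$ to $\pi(\mathcal P(u))$. The others contribute at most $\pi(S_i)e^{-\tau_2}/24$ in expectation. This proves property 3. ∎

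## 3 The Budgeted Sparsest Cut Algorithm

Fix $1\le\tau_2\le\tau_1\le\ln n$, to be chosen in Section 3.5, and write

$$\chi=\frac{\ln n}{\sqrt{\tau_1}}+\sqrt{\tau_2\ln n}.$$

**Initial assumptions.** Let $S^*$ be an optimal cut. If its cost is zero, an optimal cut can be found among the connected components of the edges of positive cost. Otherwise, by trying polynomially many powers of two, we may scale costs and demands so that $c(\partial S^*)\in[1/2,1]$ and $w(\partial S^*)\in[1,2]$. The budget and the optimal sparsity are now both $\Omega(1)$.

We then replace $c$ by $c+w$. This only increases costs and sparsities, and it ensures that $w\le c$ and $c(\partial S^*)\le3$. A cut of sparsity $\alpha$ and cost $\beta$ in the new instance is an $(O(\alpha),O(\beta))$-approximation for the original one.

**Bounding cost through demand.** Our rounding procedures produce weighted families of sets. Each set *claims* some of the demands that it separates, and its *claim* is their total weight.

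**Observation 7.** *Suppose that every claim is at most $M$, that the weighted sum of the claims is positive, and that the weighted sum of the costs is at most $\alpha$ times as large. Then some set in the family has sparsity at most $\alpha$ and cost at most $\alpha M$.*

Indeed, some set with a positive claim costs at most $\alpha$ times that claim.

Our families are random, but their total claim never exceeds a constant times its expectation. It is therefore at least half its expectation with constant probability. By Markov's inequality for the cost, it suffices to compare expected cost with expected claim. The procedure then succeeds with constant probability, and can be repeated.

### 3.1 A semidefinite relaxation

We introduce a vector $x_u$ for every vertex. For an edge $e=uv$, oriented arbitrarily, write $b_e=x_u-x_v$ and $d_e=d(u,v)=\|b_e\|^2$. We require that $d$ be a metric with values in $[0,1]$, and that

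$$\sum_ec_ed_e\le3,\qquad\sum_ew_ed_e\ge1,\tag{3.1}$$

$$\sum_ec_e\,|\langle b_q,b_e\rangle|\le3d_q\quad\text{for every demand }q.\tag{3.2}$$

These constraints are convex in the Gram matrix, and the indicator function of $S^*$ satisfies them. Fix a feasible solution. Balls without a subscript refer to $d$.

The *length* of a set $Q$ of demands is $\sum_{q\in Q}w_qd_q$. By (3.2), $w_q\le c_q\le3$ whenever $d_q>0$. The demands with $d_q<1/(4n^2)$ therefore have length at most $3/8$, and we ignore them from now on. Each remaining demand has a *scale* $\Delta_q$, the power of two for which $\Delta_q\le d_q<2\Delta_q$. There are $K=O(\log n)$ scales. When working at scale $\Delta$, we write $g_u=x_u/\sqrt\Delta$.

The next lemma says that either we are done at once, or the demands of each scale are spread over many dimensions.

**Lemma 8.** *In polynomial time we can either find a cut whose sparsity and cost are both $O(\chi)$, or certify the following property.*

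$(*)$ *For every scale $\Delta$ and subspace $L$, the demands $st$ of scale $\Delta$ for which both $g_s$ and $g_t$ are within distance $1/4$ of $L$ have total weight at most $2\dim(L)/\chi$.*

*Proof.* Let $\hat b_q=b_q/\|b_q\|$. We test whether every demand $q$ satisfies

$$\sum_{p:\Delta_p=\Delta_q}w_p\langle\hat b_q,\hat b_p\rangle^2\le1/\chi.\tag{3.3}$$

**Case 1: some $q$ violates (3.3).** Define $f(u)=\langle b_q,x_u\rangle/d_q$, and let $f_e=|f(u)-f(v)|$ for $e=uv$. By (3.2), $\sum_ew_ef_e\le\sum_ec_ef_e\le3$.

For $p$ of the same scale as $q$, we have $f_p=|\langle\hat b_q,\hat b_p\rangle|\sqrt{d_p/d_q}$. Thus $f_p\le\sqrt2$, and $\sum_pw_pf_p^2>1/(2\chi)$, where the sum is over this scale. The demands with $f_p<1/(12\chi)$ contribute at most $1/(4\chi)$ to this sum. The remaining demands of the scale therefore satisfy $\sum_pw_pf_p\ge1/(6\chi)$.

Consider the cuts $\{u:f(u)\ge y\}$. The integral of their cost over $y$ is at most $3$, so the thresholds with cost above $72\chi$ have measure at most $1/(24\chi)$. After discarding these thresholds, every demand with $f_p\ge1/(12\chi)$ is still separated for a set of thresholds of measure at least $f_p/2$. Hence one of the surviving cuts has sparsity at most $36\chi$.

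**Case 2: (3.3) always holds.** Let $W$ be the weight of the demands described in $(*)$, and let $C=\sum_qw_q\hat b_q\hat b_q^{\mathsf T}$, summed over these demands. By (3.3), $\|C\|_F^2\le W/\chi$. Since $\|g_s-g_t\|\ge1$, each $\hat b_q$ is within distance $1/2$ of $L$. If $\Pi$ is the orthogonal projection onto $L$, then

$$\tfrac34W\le\operatorname{tr}(\Pi C)\le\sqrt{\dim L}\cdot\sqrt{W/\chi},$$

which gives $(*)$. ∎

For the rest of the algorithm we assume $(*)$.

### 3.2 Contracting dense regions

Define the volume measure $\nu(u)=\sum_{e\ni u}c_ed_e$, so that $\nu(V)\le6$. Set

$$\varepsilon_0=2^{-16},\qquad\eta=2\sqrt{\varepsilon_0}=2^{-7},\qquad\theta=2^{32}K/\chi,\qquad\Lambda=\ln^3n.$$

A *radius* is a power of two $\rho\le1$ that is at least $\varepsilon_0$ times the smallest scale. There are $O(\log n)$ radii.

Draw $\kappa$ uniformly from $[1,2]$. For a radius $\rho<1$, a vertex $u$ is *$\rho$-dense* if $\nu(\mathrm{Ball}(u,\kappa\rho))\ge\theta\rho$. Every vertex is declared $1$-dense. The least $x$ with $\nu(\mathrm{Ball}(u,x))\ge\theta\rho$, when it exists, is a 1-Lipschitz function of $u$. It follows that, for any set $X\subseteq V$,

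$$\Pr[X\text{ contains a }\rho\text{-dense vertex and a vertex that is not }\rho\text{-dense}]\le\operatorname{diam}(X)/\rho.\tag{3.4}$$

**Distributing the volume among the radii.** For an edge $e$, let $\rho(e)$ be the least radius $\rho\ge d_e$ for which both endpoints are $\rho$-dense. Put $\ell_\rho(e)=\min\{d_e,\rho\}$ if $\rho\le\rho(e)$ and $e$ has a $\rho$-dense endpoint, and put $\ell_\rho(e)=0$ otherwise. Let $\mathrm{vol}_\rho=\sum_ec_e\ell_\rho(e)$.

The radii $\rho<d_e$ contribute at most $2d_e$ to $\sum_\rho\ell_\rho(e)$, and the radius $\rho(e)$ contributes $d_e$. A radius with $d_e\le\rho<\rho(e)$ contributes only if exactly one endpoint is $\rho$-dense. By (3.4), such radii contribute at most $2d_e$ in expectation. Therefore

$$\mathbb E\sum_\rho\mathrm{vol}_\rho\le15.\tag{3.5}$$

**Classifying the vertices.** Fix a scale $\Delta$ and write $r=\varepsilon_0\Delta$. At this scale, a vertex $u$ is:

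- *crowded* if $\nu(\mathrm{Ball}(u,2^{10}r))\ge\theta r/12$;
- *regular* if it is not crowded and, for every radius $\rho\ge r$, either all or none of the vertices of $\mathrm{Ball}(u,2r)$ are $\rho$-dense.

The *horizon* of a regular vertex $u$ is the least radius $\rho\ge r$ for which $u$ is $\rho$-dense.

If $u$ is not crowded, then no vertex of $\mathrm{Ball}(u,2r)$ is $\rho$-dense for $r\le\rho\le2^8r$. By (3.4), $u$ fails to be regular with probability at most $\sum_{\rho\ge2^9r}4r/\rho\le1/64$.

We discard every demand that has an endpoint which is neither crowded nor regular at the scale of the demand. Each demand is discarded with probability at most $1/32$. By Markov's inequality and (3.5), with probability at least $1/2$ we lose at most one eighth of the length and have $\sum_\rho\mathrm{vol}_\rho\le60$. Fix such a value of $\kappa$. The surviving demands have length at least $1/2$.

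**The contracted metrics.** At scale $\Delta$, call an edge *contracted* if $\rho(e)<r$. Give contracted edges length zero, give every other edge length $8d_e/r$, and let $\delta=\delta_\Delta$ be the resulting shortest-path metric.

**Lemma 9.** *Let $u$ be regular at scale $\Delta$, with horizon $\rho$. Then:*

1. *$\mathrm{Ball}_\delta(u,8)\subseteq\mathrm{Ball}(u,2r)$. In particular, $\|g_v-g_{v'}\|\le\eta$ for all $v,v'\in\mathrm{Ball}_\delta(u,8)$.*
2. *Every edge $e$ with an endpoint in $\mathrm{Ball}_\delta(u,8)$ satisfies $\min\{\delta(e),1\}\le8\ell_\rho(e)/r$.*
3. *$\nu(\mathrm{Ball}(u,x))\le2\theta x$ for $r\le x\le\rho/2$.*

*Proof.* Suppose that a path of $\delta$-length at most $8$ starts at $u$ and leaves $\mathrm{Ball}(u,2r)$. Stop it at the first vertex outside this ball. Under the map $v\mapsto d(u,v)$, its edges become intervals that cover $[0,2r]$. The uncontracted edges account for length at most $r$, so the contracted ones cover length at least $r$.

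For each contracted edge $e$ of the path, choose an endpoint $v_e\in\mathrm{Ball}(u,2r)$. The closed interval with center $d(u,v_e)$ and length $4\rho(e)$ contains the interval of $e$. By the Vitali covering lemma, some pairwise disjoint subfamily of these intervals has total length at least $r/3$. The corresponding balls $\mathrm{Ball}(v_e,2\rho(e))$ are disjoint, lie in $\mathrm{Ball}(u,4r)$, and have volume at least $\theta\rho(e)$ each. Their total volume is at least $\theta r/12$, so $u$ is crowded. This contradiction proves item 1.

Item 2 is trivial if $e$ is contracted. Otherwise $\rho(e)\ge r$. By item 1, $e$ has an endpoint in $\mathrm{Ball}(u,2r)$, and by regularity $\rho$ is the least radius that is at least $r$ and at which this endpoint is dense. Hence $\rho\le\rho(e)$ and $\ell_\rho(e)=\min\{d_e,\rho\}\ge\min\{d_e,r\}$. Item 2 follows because $\delta(e)\le 8d_e/r$.

For item 3, let $\rho'$ be the least radius that is at least $x$. Then $r\le\rho'<\rho$, so $u$ is not $\rho'$-dense, and $\nu(\mathrm{Ball}(u,x))<\theta\rho'\le2\theta x$. ∎

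A surviving demand of scale $\Delta$ is *deep* if it has a regular endpoint with horizon at least $\Lambda\Delta$. Otherwise it is *shallow*. One of these two classes has length at least $1/4$.

### 3.3 Rounding the shallow demands

**Lemma 10.** *If the shallow demands have length at least $1/4$, we can find a cut of sparsity $O(\chi\log\log n)$ and cost $O(e^{\tau_1-\tau_2}\chi\log\log n)$.*

*Proof.* Let $W_\Delta$ be the weight of the shallow demands of scale $\Delta$, and let $v_\Delta=\sum_{\varepsilon_0\Delta\le\rho<\Lambda\Delta}\mathrm{vol}_\rho$. Then $\sum_\Delta\Delta W_\Delta\ge1/8$. Each radius is counted for $O(\log\Lambda)$ scales, so $\sum_\Delta v_\Delta\le N$ for some positive $N=O(\log\log n)$. By averaging, some scale satisfies $\Delta W_\Delta\ge\frac1{16}(1/K+v_\Delta/N)$. Fix this scale, let $Q$ be its set of shallow demands, and write $W=W_\Delta$. We have

$$W\ge\frac1{16K\Delta},\qquad\frac{v_\Delta}\Delta=O(\log\log n)\cdot W.\tag{3.6}$$

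**The crowded endpoints.** Take a maximal set of crowded vertices with pairwise distances greater than $2^{11}r$. The balls of radius $2^{10}r$ around them are disjoint. Their number is therefore at most $72/(\theta r)$, which is at most $\chi W/50$ by (3.6). Let $L_0$ be the span of their vectors. Since $2^{11}r=\Delta/32$, every crowded vertex $u$ has $\operatorname{dist}(g_u,L_0)\le1/4$.

**The regular endpoints.** Let $A_0$ be the set of regular endpoints of $Q$. It is non-empty, by $(*)$ applied to $L_0$, and all its horizons lie in $[r,\Lambda\Delta)$. Let $\Phi=\sum_ec_e\min\{\delta(e),1\}$, summed over the edges with an endpoint within $\delta$-distance $1$ of $A_0$. By Lemma 9(2) and (3.6),

$$\Phi\le8v_\Delta/r=O(\log\log n)\cdot W.$$

For some $x\in[0,1]$, the set $A=\{v:\delta(v,A_0)\le x\}$ has $c(\partial A)\le\Phi$. Inside $A$, delete the edges with $\delta(e)>1$; these also cost at most $\Phi$.

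By Lemma 9(1), every vertex of $A$ is $(\ln n)$-tame. Lemma 4 gives vectors $h_u$ with $\|h_u-g_u\|\le\eta$, and the sum of $c_{uv}\|h_u-h_v\|$ over the remaining edges is $O(\sqrt{\log n}\log\log n)\cdot W$.

For $u\in A_0$, let $\pi_u$ be the weight of the demands of $Q$ incident to $u$, and let $\pi$ vanish elsewhere. Then $\pi(A)\le2W$. Apply Theorem 6 with $R=W/40$ to obtain $U$, $L$ and $\mathcal P$. Measuring boundaries in the whole graph, we get

$$\mathbb E\sum_{P\in\mathcal P}c(\partial P)=O(\chi\log\log n)\cdot W.\tag{3.7}$$

**The claims.** Consider a demand of $Q$ with no endpoint in $A_0\setminus U$. Each of its endpoints is crowded or lies in $A_0\cap U$, so one of the following holds.

- Some endpoint $u\in A_0\cap U$ has $\operatorname{dist}(h_u,L)>2\eta$. By Theorem 6(2), such demands weigh at most $W/10$.
- The vectors $g$ of both endpoints are within distance $1/4$ of $L+L_0$. By $(*)$, such demands weigh at most $2(2R+\chi W/50)/\chi\le W/10+W/25$.

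Thus demands of total weight at least $W/2$ have an endpoint in $A_0\setminus U$. Assign each of them to one such endpoint.

Put $M=640e^{\tau_1-\tau_2}$. A part $P$ with $\pi(P)\le M$ claims the demands that it separates and that are assigned to its vertices. Other parts claim nothing. Every claim is then at most $M$.

Consider a demand $uv$ assigned to $u$. Either $v\notin A$, or $\|h_u-h_v\|\ge1-2\eta\ge\eta$. Hence $v\in\mathcal P(u)$ with probability at most $1/4$. By Theorem 6(3), $\pi(\mathcal P(u))>M$ with probability at most $1/4$. The total claim is thus at least $W/4$ in expectation, and never exceeds $W$. The lemma follows from (3.7) and Observation 7. ∎

### 3.4 Rounding the deep demands

**Lemma 11.** *If the deep demands have length at least $1/4$, we can find a cut of sparsity $O(\sqrt{\log n})$ and cost $O(\theta\sqrt{\log n})$.*

Write each deep demand as $q=s_qt_q$, where $s_q$ is regular at scale $\Delta_q$ with horizon at least $\Lambda\Delta_q$. Let $Q_\rho$ be the set of deep demands for which this horizon is $\rho$. We first separate the demands of $Q_\rho$, at all their scales, by one function of small amplitude whose variation is paid for by $\ell_\rho$.

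**Lemma 12.** *For every radius $\rho$, we can sample a function $f_\rho:V\to\mathbb R$ such that:*

1. *$|f_\rho(u)|\le a_\rho$ for every $u$, where $a_\rho=2\rho/\ln^2n$.*
2. *$\mathbb E|f_\rho(u)-f_\rho(v)|=O(\sqrt{\log n})\cdot\ell_\rho(uv)$ for every edge $uv$.*
3. *$\Pr[f_\rho(s_q)-f_\rho(t_q)\ge\Delta_q/2]=\Omega(1)$ for every $q\in Q_\rho$.*

*Proof.* For $q\in Q_\rho$ of scale $\Delta$, let $J_q\in\{1,2,4,\dots\}$ be minimal such that

$$|\mathrm{Ball}_\delta(s_q,5)|\le e^{J_q}|\mathrm{Ball}_\delta(s_q,1)|,\qquad\text{where }\delta=\delta_\Delta.$$

For each pair $(\Delta,J)$ that occurs, let $X=\{s_q:q\in Q_\rho,\ \Delta_q=\Delta,\ J_q=J\}$.

If $\delta(u,s)\le1$ for some $s\in X$, then $\mathrm{Ball}_\delta(u,4)\subseteq\mathrm{Ball}_\delta(s,5)$ and $\mathrm{Ball}_\delta(u,2)\supseteq\mathrm{Ball}_\delta(s,1)$. Together with Lemma 9(1), this shows that $u$ is $J$-tame. Let $h$ be given by Lemma 4, and define

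$$\psi(u)=\max\{0,1-2\delta(u,X)\},\qquad\phi_{\Delta,J}(u)=\Delta\,\psi(u)\cos(\langle\gamma,h_u\rangle+\omega).$$

Here $\gamma$ is a standard Gaussian vector, $\omega$ is a uniform angle, and the value is zero when $\psi(u)=0$. All random choices are independent. Each $\phi_{\Delta,J}$ has the same distribution as its negative. We set $f_\rho=\sum_{\Delta,J}\phi_{\Delta,J}$.

Only scales $\Delta\le\rho/\Lambda$ occur, and there are at most $\ln n$ values of $J$. This gives item 1.

For item 2, fix an edge $e=uv$. A term $\phi=\phi_{\Delta,J}$ matters only if $\psi$ is positive at an endpoint, say $\delta(u,s)<1/2$ with $s\in X$. If $\delta(e)\le1/2$, both endpoints are $J$-tame, and Lemma 4 applies. If $\delta(e)>1/2$, we use $|\phi|\le\Delta$. In both cases, Lemma 9(2) gives

$$\mathbb E(\phi(u)-\phi(v))^2=O(J)\cdot\Delta^2\min\{\delta(e),1\}^2=O(J)\cdot\ell_\rho(e)^2.$$

Moreover, $\mathrm{Ball}_\delta(s,5)\subseteq\mathrm{Ball}(u,4r)$ by Lemma 9(1), and $\mathrm{Ball}_\delta(s,1)\supseteq\mathrm{Ball}_\delta(u,1/2)\supseteq\mathrm{Ball}(u,r/16)$. Therefore

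$$J\le1+2\ln\frac{|\mathrm{Ball}(u,4\varepsilon_0\Delta)|}{|\mathrm{Ball}(u,\varepsilon_0\Delta/16)|}.$$

For a fixed $\Delta$, the powers of two that satisfy this inequality sum to at most twice its right-hand side. The sum of the right-hand side over all scales telescopes to $O(\log n)$. The same holds for $v$. Since the terms are independent and have mean zero,

$$\mathbb E(f_\rho(u)-f_\rho(v))^2=O(\log n)\cdot\ell_\rho(e)^2,$$

and item 2 follows.

For item 3, let $q=st$, and consider the term $\phi$ indexed by $(\Delta_q,J_q)$, for which $\psi(s)=1$. If $\psi(t)=0$, then $\phi(s)-\phi(t)\ge\Delta_q/2$ with probability $1/3$. Otherwise $t$ is tame, and $1/2\le\|h_s-h_t\|\le2$. With $z=\langle\gamma,h_t-h_s\rangle$, we have

$$\phi(s)-\phi(t)=\Delta_q\operatorname{Re}\big[e^{i\omega'}(1-\psi(t)e^{iz})\big],$$

where $\omega'$ is a uniform angle independent of $z$. With constant probability $\cos z\le0$, in which case $|1-\psi(t)e^{iz}|\ge1$. Conditioned on this, the difference is at least $\Delta_q/2$ with probability at least $1/3$. Finally, the contribution of all other terms is symmetric and independent of $\phi$, so it is non-negative with probability at least $1/2$. ∎

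The level sets of $f_\rho$ may still be expensive. The next lemma breaks them up.

**Lemma 13.** *Let $T\subseteq V$ have diameter at most $\rho/4$, and let $\mu$ be a measure on $T$. Suppose that every vertex in the support of $\mu$ equals $s_q$ for some $q\in Q_\rho$ with $\mu(\mathrm{Ball}(s_q,\Delta_q))\le4\theta$. Then we can partition $T$ into parts of measure at most $8\theta$ by cutting edges of total cost $O(\sqrt{\log n})\cdot\mu(T)$.*

*Proof.* Suppose that $m=\mu(T)>8\theta$. We first show how to split $T$ into parts of measure at most $3m/4$, at cost $O(\theta\sqrt{\log n})$.

Let $x$ be minimal such that $\mu(\mathrm{Ball}(s,x))\ge m/2$ for some support vertex $s$, and let $q$ be the demand associated with $s$. Since $m/2>4\theta$, we have $\Delta_q<x\le\rho/4$. Lemma 9(3) gives $\nu(\mathrm{Ball}(s,2x))\le4\theta x$. By averaging, some $x'\in[x,2x]$ has $c(\partial\,\mathrm{Ball}(s,x'))\le4\theta$. We split off the part of $T$ outside this ball, which has measure at most $m/2$, and let $A$ be the rest.

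Suppose that $\mu(A)>3m/4$. By the minimality of $x$, for every support vertex of $A$ there is measure at least $m/4$ in $A$ at distance at least $x$ from it. Hence

$$\sum_{uv\subseteq A}\mu_u\mu_vd(u,v)=\Omega(m^2x),\qquad\text{whereas}\qquad\sum_{e\subseteq A}c_ed_e\le4\theta x.$$

Apply Fact C inside $A$, with demands $\mu_u\mu_v$. If $A'$ is the lighter side of the resulting cut, then $0<\mu(A')\le m/2$, and the cut costs $O(\theta\sqrt{\log n})\cdot\mu(A')/m$. We split off $A'$ and repeat until $\mu(A)\le3m/4$. The total cost is $O(\theta\sqrt{\log n})$, as required.

Now recurse on every part of measure greater than $8\theta$. For each $j\ge0$, the sets that get split and have measure in $(8\theta(4/3)^j,8\theta(4/3)^{j+1}]$ are pairwise disjoint. Summing over $j$, the number of sets that get split is $O(\mu(T)/\theta)$, and the lemma follows. ∎

*Proof of Lemma 11.* For every radius $\rho$, sample $f_\rho$ by Lemma 12, and sample a partition $\mathcal P_\rho$ with diameter bound $\rho/4$ by Fact A. Consider the sets

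$$T(\rho,y,P)=\{u\in P:f_\rho(u)\ge y\},\qquad y\in[-a_\rho,a_\rho],\quad P\in\mathcal P_\rho,$$

weighted by Lebesgue measure on $y$. Their expected total cost is at most

$$\sum_\rho\Big(O(\sqrt{\log n})\cdot\mathrm{vol}_\rho+2a_\rho\cdot\frac{O(\log n)}\rho\Big)=O(\sqrt{\log n}).\tag{3.8}$$

Call $q\in Q_\rho$ *caught* if $f_\rho(s_q)-f_\rho(t_q)\ge\Delta_q/2$. A caught demand is *active at $y$* if

$$f_\rho(s_q)-\Delta_q/2<y\le f_\rho(s_q).$$

In that case one of the sets $T(\rho,y,P)$ contains $s_q$ but not $t_q$. An active demand $q$ is *useful at $y$* if the demands $p\in Q_\rho$ that are active at $y$ and have $s_p\in\mathrm{Ball}(s_q,\Delta_q)$ weigh at most $4\theta$ in total.

Each demand $p$ is active for a set of thresholds of measure at most $d_p/2$. Since $w\le c$, the integral over $y$ of the weight just described is at most

$$\tfrac12\,\nu(\mathrm{Ball}(s_q,\Delta_q))\le\theta\Delta_q,$$

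by Lemma 9(3). This weight therefore exceeds $4\theta$ on a set of measure at most $\Delta_q/4$. Hence every caught demand is useful for a set of thresholds of measure at least $\Delta_q/4$.

For each set $T=T(\rho,y,P)$, let $\mu_u$ be the weight of the demands $q\in Q_\rho$ that are useful at $y$ and have $s_q=u\in T$. Partition $T$ by Lemma 13. Each part claims the useful demands whose endpoint $s_q$ it contains. It separates these demands, and its claim is at most $8\theta$.

By Lemma 12(3), the expected total claim is $\Omega(1)\cdot\sum_{q\text{ deep}}w_q\Delta_q=\Omega(1)$. The total claim never exceeds $\sum_qw_qd_q\le3$, so the refinement adds only $O(\sqrt{\log n})$ to (3.8). There are polynomially many combinatorially distinct values of $y$, and Observation 7 completes the proof. ∎

### 3.5 Assembling the algorithm

For the correct scaling of the instance, one of Lemmas 8, 10 and 11 produces a cut. Recall that $\chi\ge\sqrt{\ln n}$ and $\theta=O(\log n/\chi)$. In every case, the cut has

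$$\text{sparsity }O(\chi\log\log n)\qquad\text{and}\qquad\text{cost }O\Big(e^{\tau_1-\tau_2}\chi\log\log n+\frac{\log^{3/2}n}\chi\Big).$$

The algorithm tries every scaling, repeats the randomized steps, and returns the sparsest cut found whose original cost is at most $\beta B$.

Taking $\tau_1=\tau_2=\sqrt{\ln n}$ gives $\chi=2\ln^{3/4}n$, which proves Theorem 1. Taking $\tau_1=(\varepsilon/2)\ln n$ and $\tau_2=1$ gives $\chi=O(\sqrt{\log n/\varepsilon})$ and cost $O(n^\varepsilon)$, which proves Theorem 2. ∎

## 4 Concluding Remarks

**The exponent 3/4.** We do not obtain sparsity $O(\sqrt{\log n})$ together with a polylogarithmic violation of the budget. The deep demands, which account for the interaction between many scales, already meet this target. The remaining loss comes from the factor $\log^{1/4}n$ in Theorem 6, and from the $O(\log\log n)$ scales that share a radius in Lemma 10. A better single-scale Euclidean partition would improve the sparsity guarantee for arbitrary demands.

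**Meeting the requirement exactly.** Theorem 3 gives up an $\varepsilon$ fraction of the required demand, and does not improve the $O(\log n)$ factor for $k$-multicut when all $k$ demands must be disconnected. That version contains the minimum multicut problem.

**Smaller violations.** It would be interesting to know whether sublogarithmic sparsity can be achieved while exceeding the budget by only a constant factor.

## A Proof of Theorem 3: Budgeted Multicut and $k$-Multicut

We use the greedy reduction of [13, 20]. Let $\alpha,\beta$ be as in Theorem 1, and suppose first that $B$ is given. The case $B=0$ is trivial, so let $B>0$.

Repeatedly apply Theorem 1, with budget $B$, to the original graph and the demands not yet separated, and add the resulting cut to the solution. Stop when the costs of the chosen cuts sum to at least $\alpha B\ln(1/\varepsilon)$, or when no cut is found. There are at most $n^2$ iterations, and the final cost is at most $(\alpha\ln(1/\varepsilon)+\beta)B$.

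Let $k_i$ be $k$ minus the weight separated before iteration $i$. Suppose for contradiction that $k_i>\varepsilon k$ throughout, including at termination.

Consider the connected components that remain after deleting the promised edge set. Each has boundary cost at most $B$, and these costs sum to at most $2B$. In iteration $i$, the weights of the remaining demands that they separate sum to at least $2k_i$. Hence some component is within budget and has sparsity at most $B/k_i$.

A cut is therefore found in iteration $i$, and it costs at most

$$\alpha B\cdot\frac{k_i-k_{i+1}}{k_i}\le\alpha B\ln\frac{k_i}{k_{i+1}}.$$

These costs sum to less than $\alpha B\ln(1/\varepsilon)$, so neither stopping condition can have been met. This is a contradiction.

If $k$ is given instead of $B$, try $B=0$ and all relevant powers of two, and return the cheapest solution that disconnects weight at least $(1-\varepsilon)k$. ∎
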